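# Checking Linearizability of Priority Queues without Progress Assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Concurrent priority queues are often allowed to block, and a remove that has not returned may already have taken a value. The reduction of their linearizability to reachability by Bouajjani, Enea and Wang avoids such operations through a progress assumption, and the resulting decision procedure needs a bounded number of priorities. We drop the progress assumption for the same class of implementations: finite-state programs that copy the stored values but never test them. For a fixed number of threads, linearizability is PSPACE-complete. It remains so for unboundedly many priorities, provided these are only copied and compared. For unboundedly many threads and a fixed finite nonempty partial order of priorities, we prove a dichotomy. The problem is Ackermann-complete if the priorities form an interval order, for instance a total order, and undecidable otherwise. With unboundedly many threads and priorities, it is undecidable.

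## 1 Introduction

Multithreaded programs share data through concurrent objects, whose usual correctness condition is *linearizability* [11]: each operation must seem to take effect at one instant between its call and its return. The condition also covers executions in which some operations are still pending. Each of these may be discarded, or completed with any result that makes the execution legal.

Bouajjani, Enea and Wang [5] studied linearizability of priority queues with partially ordered priorities and FIFO order among equal priorities. They described the violations of data-independent implementations by register automata. For a class $\mathcal C$ of finite-state implementations with boundedly many priorities, they derived PSPACE-completeness for a fixed number of threads and EXPSPACE-completeness otherwise.

Their results examine only executions without pending operations. This is justified by a progress assumption: every execution can be completed by appending return actions, where the result of a remove has already been guessed at its call. For $\mathcal C$ this is a severe restriction. A program with $s$ shared data variables cannot correctly perform $s+1$ consecutive puts of distinct values followed by $s+1$ removes. So every linearizable member of $\mathcal C$ must sometimes block.

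We determine the complexity without any progress assumption, and we also allow unboundedly many priorities. The results, Theorems 8 and 9, concern finite-state implementations that only copy values.

| Priorities | Fixed number of threads | Unboundedly many threads |
|---|---|---|
| A finite nonempty interval order | PSPACE-complete | Ackermann-complete |
| A finite order that is not an interval order | PSPACE-complete | undecidable |
| Unbounded, only copied and compared | PSPACE-complete | undecidable |

The difficulty is that pending removes are a shared resource. Each can account for the disappearance of one value, so a violation must defeat every way of distributing values among them.

We first characterize linearizability in terms of these distributions. If at most $k$ removes are pending, boundedly many completed removes suffice to defeat all of them. This gives a register automaton for every $k$, and the reduction of [5] corresponds to $k=0$.

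Without a bound on $k$, an automaton has to count. For interval orders, every violation has a certificate made of nested partitions of time. It compares the number of pending removes with the size of a single growing set of values. An exchange argument on threads bounds how many values must be followed individually at any moment. The certificate can then be checked by a vector addition system with one zero-tested counter. Every other finite order permits two independent comparisons, which suffice to simulate a two-counter machine.

Section 2 gives the definitions. Section 3 characterizes linearizable executions. Section 4 contains the reductions and the complexity results, and Section 5 discusses related work. The longer proofs are in the appendices.

## 2 The Priority Queue ADT

Fix an infinite set $\mathbb D$ of values and a nonempty strict partial order $(\mathbb P,\prec)$ of priorities. A priority queue holds one FIFO list for each priority, initially empty.

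- $\mathit{put}(x,p)$ appends $x$ to the list of $p$.
- $\mathit{rm}$ chooses a minimal priority among those with a nonempty list, and removes and returns the oldest value of that list. If all lists are empty, it returns $\mathit{empty}$.

The set of legal sequences is $\mathsf{SeqPQ}$. This is the specification of [5].

### 2.1 Executions

An *execution* is a finite sequence of actions $\mathit{call}_o(\mathit{put},x,p)$, $\mathit{ret}_o(\mathit{put},x,p)$, $\mathit{call}_o(\mathit{rm})$ and $\mathit{ret}_o(\mathit{rm},x)$, where a remove may also return $\mathit{empty}$. Each operation $o$ has one call, followed by at most one matching return. It is *completed* if it has a return, and *pending* otherwise.

Number the actions $1,\dots,n$. We write $c(o)$ and $r(o)$ for the indices of the call and return of $o$, with $r(o)=\infty$ if $o$ is pending. The *point* $t\in[0,n]$ is the moment after the first $t$ actions. All intervals are intervals of integers.

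An operation is *active* at $t$ if $c(o)\le t<r(o)$. For a completed operation, $f(o)=r(o)-1$ is its last active point. We write $C(t)$ for the number of pending removes $o$ with $c(o)\le t$. Here and below, "pending" refers to the whole execution.

### 2.2 Implementations

An *implementation* is a set of executions. An execution is *differentiated* if no value is put twice. A *renaming* is a map $\mathbb D\to\mathbb D$, applied to the values of an execution but not to its priorities. An implementation is *data independent* [19, 2, 5] if it is closed under renamings and each of its executions is a renaming of one of its differentiated executions.

For finite $\mathbb P$, the class $\mathcal C$ of [5] consists of the following programs.

- There are finitely many shared variables, and each operation runs in a thread with finitely many local variables.
- A variable is either Boolean, initially false, or a data variable over $\mathbb D\cup\{\mathit{empty}\}$, initially $\mathit{empty}$.
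- A call is always possible and creates a thread. A put receives its value in a data variable and its priority in Boolean variables.
- A *step* of a thread executes one of finitely many atomic guarded commands. A command tests and updates Boolean variables and copies data variables. It accesses only shared variables and the locals of that thread.
- After a step marked as final, the thread can only return. A remove returns the content of a designated local variable.

The executions are the sequences of calls and returns of all finite runs. With *$k$ threads*, a call is possible only while fewer than $k$ operations are active.

For infinite $\mathbb P$, the class $\mathcal C^\prec$ adds finitely many shared and local *priority variables*, initially undefined. A put receives its priority in one of them. Commands may copy these variables and compare them with $=$ and $\prec$.

Programs of both classes are data independent, because no command tests a data variable.

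We consider two infinite orders: $(\mathbb Q,<)$, and the countable homogeneous partial order $\mathbb G$ into which every finite partial order embeds. Both are *homogeneous*: every isomorphism between finite suborders extends to an automorphism. An execution mentions finitely many priorities. Hence correctness over $\mathbb Q$ means correctness over all total orders, and correctness over $\mathbb G$ means correctness over all partial orders.

### 2.3 Linearizability

An execution is *linearizable* if its completed operations, together with some of its pending operations, can be arranged into a sequence of $\mathsf{SeqPQ}$ in which $o$ precedes $o'$ whenever $r(o)<c(o')$. The results of pending removes may be chosen freely. Equivalently, each chosen operation is placed at a point where it is active, and the operations at each point are ordered, so that the resulting sequence is legal.

An implementation is linearizable if all its executions are. Renaming preserves linearizability. So if a data-independent implementation has a non-linearizable execution, it has a differentiated one with the same pending operations.

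## 3 Checking Linearizability of Executions with Pending Operations

Suppose a put returns, and then a remove is called and returns $\mathit{empty}$. This execution is not linearizable. It becomes linearizable if a pending remove was called earlier, since that remove may have taken the value. With two puts, two pending removes are needed. This section makes such accounting exact.

### 3.1 Assigning Values to Pending Removes

A differentiated execution is *regular* if no value is returned by two removes, and the put of each returned value is called before that value is returned. Regularity is necessary for linearizability.

In a regular execution, write $p(x)$, $c(x)$ and $r(x)$ for the priority, call index and return index of the put of $x$. A value is *matched* if a completed remove returns it, and we denote that remove by $\mathit{rm}(x)$. All other values that are put are *unmatched*. Define the strict partial order

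$$y\lhd x \iff p(y)\prec p(x),\quad\text{or}\quad p(y)=p(x)\text{ and }r(y)<c(x).$$

The *blockers* of $\mathit{rm}(x)$ are the values $y\lhd x$. Every value is a blocker of a remove that returns $\mathit{empty}$.

An *assignment* $\alpha$ is a partial injection from unmatched values to pending removes. It determines a release time

$$d(y)=\begin{cases}c(\mathit{rm}(y))&\text{if $y$ is matched,}\\ c(\alpha(y))&\text{if }y\in\operatorname{dom}\alpha,\\ \infty&\text{otherwise.}\end{cases}$$

A value $y$ is *held* at $t$ if $r(y)\le t<d(y)$. A completed remove is *enabled* at $t$ if it is active at $t$ and, when it returns a value $x$, also $c(x)\le t$. It is *served* at $t$ if it is enabled at $t$ and none of its blockers is held at $t$. These notions extend the value intervals and gap-points of [5].

**Lemma 1.** *A regular execution is linearizable if and only if, under some assignment, every completed remove is served at some point.*

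The proof is in Appendix A.1. Once the assignment is fixed, the removes can be checked independently of one another.

### 3.2 Boundedly Many Pending Removes

Let $N_k=\sum_{i=0}^k k!/(k-i)!$.

**Lemma 2.** *Let $e$ be regular and not linearizable, with at most $k$ pending removes. There are a set $O$ of completed removes and a set $Y$ of unmatched values, each of size at most $N_k$, with the following property. Under every assignment, some $o\in O$ has, at each point where it is enabled, a held blocker that is matched or belongs to $Y$.*

*Proof.* Build a search tree of assignments, with the empty assignment at the root. At a node $\alpha$, use Lemma 1 to choose a completed remove $o_\alpha$ that is never served. If it has no unmatched blocker outside $\operatorname{dom}\alpha$, the node is a leaf. Otherwise let $y_\alpha$ be such a blocker with least $r(y_\alpha)$. The children of $\alpha$ extend it by mapping $y_\alpha$ to an unused pending remove. The tree has at most $N_k$ nodes. Let $O$ and $Y$ collect the $o_\alpha$ and $y_\alpha$.

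Given an assignment $\beta$, take a deepest node $\alpha\subseteq\beta$. If $y_\alpha$ exists, then $y_\alpha\notin\operatorname{dom}\beta$. Let $o_\alpha$ be enabled at $t$. One of its blockers $y$ is held at $t$ under $\alpha$. If $y$ is matched or lies in $\operatorname{dom}\alpha\subseteq Y$, it is also held under $\beta$. Otherwise $r(y_\alpha)\le r(y)\le t$, so $y_\alpha$ is held at $t$ under $\beta$. ∎

### 3.3 Certificates for Interval Orders

The order $\mathbb P$ is an *interval order* if the sets ${\downarrow}p=\{q:q\prec p\}$ are totally ordered by inclusion. Equivalently, there are no $p_1\prec q_1$ and $p_2\prec q_2$ with $p_1\not\prec q_2$ and $p_2\not\prec q_1$.

Let $\mathbb P$ be a finite interval order. List the sets ${\downarrow}p$, together with $\mathbb P$ itself, as

$$\emptyset=P_1\subsetneq P_2\subsetneq\dots\subsetneq P_m=\mathbb P.$$

The *level* $\lambda(o)$ of $o=\mathit{rm}(x)$ is the index $j$ with ${\downarrow}p(x)=P_j$. A remove returning $\mathit{empty}$ has level $m$. Only completed removes have levels. For a priority $q$, let $\mu(q)$ be the least $j$ with $q\in P_j$.

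A certificate organizes a case analysis. It asks when the queue was empty for the last time, then when it was last free of priorities in $P_{m-1}$, and so on. Each answer narrows attention to a block of time, and every case must end in a contradiction.

**Definition 3.** A *certificate* for a regular execution consists of:

- a point $T$;
- partitions $\Pi_0,\dots,\Pi_m$ of $[0,T]$ into intervals, each refining the next, where $\Pi_0$ consists of singletons and $\Pi_m=\{[0,T]\}$;
- a set $M$ of matched values, called *markers*.

The members of $\Pi_j$ are *$j$-blocks*, and $[a_j(t),b_j(t)]$ is the $j$-block containing $t$. A completed remove $o$ is *urgent* at $t$ if $f(o)\le b_{\lambda(o)}(t)$. A marker $x$ is urgent when $\mathit{rm}(x)$ is. A value $y$ is *due* at $t$ if

- **(D1)** $r(y)\le a_{\mu(p(y))-1}(t)$, or
- **(D2)** $r(y)<c(x)\le t$ for some marker $x$ of priority $p(y)$ that is urgent at $t$.

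Every $t\in[0,T]$ must satisfy one of the following conditions.

- **(R1)** Some remove $o$ that is urgent at $t$ has $c(o)>t$.
- **(R2)** Some marker $x$ that is urgent at $t$ has $c(x)>t$.
- **(R3)** Some matched value $y$ that is due at $t$ has $c(\mathit{rm}(y))>t$.
- **(R4)** More than $C(t)$ unmatched values are due at $t$.

**Lemma 4.** *Over a finite interval order, a regular execution is not linearizable if and only if it has a certificate.*

The proof is in Appendix A.2. Since $a_j$ and $b_j$ are nondecreasing, a value that is due stays due. This monotonicity is the reason one zero-tested counter will suffice.

## 4 Reducing Linearizability with Pending Operations to Reachability

A *monitor* is a nondeterministic automaton that reads executions over a fixed finite set of values. It may take silent steps between actions. It has a finite set of *labels*, one of which is $\mathsf{pend}$.

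A *labelling* of an execution gives $\mathsf{pend}$ to the pending operations and other labels to the completed ones. The monitor reads each action with the operation identifier replaced by its label. It *accepts* an execution if it accepts it under some labelling. Labels play the role of the results guessed at calls in [5].

Irregularity is detected by a finite monitor $A_{\rm irr}$ over two values $a$ and $\top$. It accepts if some prefix contains at most one call of a put of $a$, and more removes returning $a$ than such calls. No accepted execution is linearizable. Every irregular differentiated execution has an accepted renaming: send the offending value to $a$ and all others to $\top$.

### 4.1 A Register Monitor for Boundedly Many Pending Removes

A *register monitor* has finite control and finitely many registers, which hold priorities guessed at the start. It can compare them, using $=$ and $\prec$, with each other and with the priority of the current action.

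**Theorem 5.** *For every $k\ge0$ there is a register monitor $A_k$ such that, for every $\mathbb P$ and every data-independent implementation $\mathcal I$, the following are equivalent:*

1. *$\mathcal I$ has a non-linearizable execution with at most $k$ pending removes;*
2. *$A_k$ accepts an execution of $\mathcal I$.*

The monitor follows the sets $O$ and $Y$ of Lemma 2 individually. It handles matched blockers through chains of overlapping intervals, as in [4, 5]. The construction is in Appendix B.1.

### 4.2 A Counter Monitor for Interval Orders

Let $\mathbb P$ be a finite interval order. To check (D2), a monitor must connect the put of a marker with its remove. Say that a matched value $x$ is *in transit* at $t$ if $c(x)\le t\le f(\mathit{rm}(x))$. A certificate has *width* $N$ if at most $N$ markers are in transit at each point.

Lemma 4 gives no bound on the width. For programs in $\mathcal C$, however, we can change the run. If two threads in similar states carry markers, exchanging their futures makes some marker redundant.

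**Lemma 6.** *From $\mathcal I\in\mathcal C$ one can compute a number $N$, at most exponential in the size of $\mathcal I$, with the following property. If $\mathcal I$ is not linearizable and all its differentiated executions are regular, then one of them has a certificate of width $N$.*

A *counter monitor* has finite control and nonnegative counters, initially zero, which it can increment and decrement. One distinguished counter can be tested for zero. Acceptance may also require specified counters to be zero at the end.

**Lemma 7.** *For every $N$ one can construct, in elementary time, a counter monitor $B_N$ such that for every regular execution $e$:*

1. *if $e$ has a certificate of width $N$, then $B_N$ accepts a renaming of $e$;*
2. *if $B_N$ accepts a renaming of $e$, then $e$ has a certificate.*

These lemmas are proved in Appendices B.2 and B.3.

### 4.3 Decidability Results

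To form the *product* of a program with a monitor, restrict the program to the monitor's values and let each thread guess its label when it is called. Threads labelled $\mathsf{pend}$ may take steps but may not return. A configuration is final if the monitor accepts and all remaining threads are labelled $\mathsf{pend}$. A final configuration is reachable exactly when the monitor accepts an execution of the program.

**Theorem 8.** *Fix $k\ge1$. With $k$ threads, linearizability is PSPACE-complete for $\mathcal C$ over any finite nonempty $\mathbb P$, and for $\mathcal C^\prec$ over $\mathbb Q$ and over $\mathbb G$.*

*Proof.* At most $k$ removes are pending. By Theorem 5, it suffices to decide reachability in the product with the fixed monitor $A_k$. For finite $\mathbb P$, its configurations have polynomial size.

Over $\mathbb Q$ or $\mathbb G$, record only which priority variables are defined, and the relations $=$ and $\prec$ among these variables and the registers. A call of a put extends this finite order by an arbitrary priority, subject to the axioms of a total or partial order, respectively. By homogeneity, each such extension can be realized from every configuration with the recorded order. The abstraction is therefore exact, and it has polynomial size. Nondeterministic search and Savitch's theorem give the upper bound. Hardness is proved in Appendix C.1. ∎

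For unboundedly many threads we use vector addition systems with states (VASS), and two published results.

- VASS reachability is hard for the class Ackermann $=\mathbf F_\omega$ [6, 14].
- Reachability in VASS with nested zero tests, and so in particular with one zero-tested counter, belongs to $\mathbf F_\omega$ [8, Corollary VI.5]. Its decidability is due to Reinhardt [16].

The class $\mathbf F_\omega$ is closed under complement and under primitive-recursive reductions, and completeness refers to these reductions [17].

**Theorem 9.** *Let the number of threads be unbounded.*

1. *If $\mathbb P$ is a finite nonempty interval order, linearizability for $\mathcal C$ is Ackermann-complete.*
2. *If $\mathbb P$ is finite and not an interval order, linearizability for $\mathcal C$ is undecidable.*
3. *Over $\mathbb Q$ and over $\mathbb G$, linearizability for $\mathcal C^\prec$ is undecidable.*

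*Proof.* We prove the upper bound here, and the lower bounds in Appendix C. Given $\mathcal I$, take $N$ from Lemma 6. We claim that $\mathcal I$ is not linearizable exactly when $A_{\rm irr}$ or $B_N$ accepts one of its executions.

If $\mathcal I$ has an irregular differentiated execution, both sides hold. Suppose it has none. If $\mathcal I$ is not linearizable, Lemmas 6 and 7 give an execution accepted by $B_N$. Conversely, an execution accepted by $B_N$ is a renaming of a regular execution of $\mathcal I$, which is not linearizable by Lemmas 7 and 4. Executions accepted by $A_{\rm irr}$ are never linearizable. This proves the claim.

In the product, a thread has finitely many local states. Count the threads in each state by a counter, as in [7], and keep the shared variables in the finite control. This gives a VASS with one zero-tested counter, constructible in elementary time. Add a last phase that may empty every counter not required to be zero in a final configuration. What remains is a reachability question, which lies in $\mathbf F_\omega$. ∎

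The programs proving Ackermann-hardness violate the progress assumption under which [5] states its EXPSPACE bound. When they are incorrect, however, they have a violation without pending operations. So merely restricting attention to completed executions does not lower the complexity. Neither does the convention in the appendix of [5], where a blocked operation returns $\mathit{fail}$ and such executions are ignored.

## 5 Related Work

For general regular specifications, linearizability of finite-state implementations is in EXPSPACE when the number of threads is bounded [18], and this is tight [9]. It is undecidable for unboundedly many threads [3]. Our lower bounds borrow from [3] the representation of counters by waiting operations. Here the specification is fixed, so the zero tests must come from the priority queue itself. Simulating a zero test by moving to a larger datum, as in Appendix C.2, is a familiar device for nets with ordered data [12].

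Henzinger, Sezgin and Vafeiadis [10] characterized queue violations by a few patterns. They handle pending operations through a condition on the implementation, which must be *purely blocking*. Bouajjani, Emmi, Enea and Hamza [4] gave reductions to state reachability for queues, stacks, registers and mutexes, under the progress assumption later used in [5]. The case of one priority in Theorems 8 and 9 removes that assumption for FIFO queues.

The closest work is [5]. We take from it the specification, the class $\mathcal C$, the covering of a remove by value intervals, and the use of registers for priorities. For executions without pending operations, Lemma 1 amounts to a single-condition form of its violation patterns. Our proofs do not depend on its lemmas. The additions here are the treatment of pending removes by assignments, the certificates, the exchange argument and the resulting classification.

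Interval conditions also underlie efficient algorithms for checking one history. Lee and Mathur [13] treat priority queues among other types, and Abdulla et al. [1] treat stacks, queues and sets. Both consider completed histories.

## A Proofs in Section 3

### A.1 Proof of Lemma 1

**Only if.** Fix a linearization, with its operations placed at points. Assign each unmatched value taken by a pending remove to that remove.

A completed remove $o$ placed at $t$ is enabled at $t$. Suppose a blocker $y$ is held at $t$. The put of $y$ is placed before $t$, and its remove, if any, after $t$. So $y$ is in the queue when $o$ executes. If $y$ has the same priority as the result of $o$, it was also put earlier. In every case the result of $o$ is illegal. Hence $o$ is served at $t$.

**If.** Fix an assignment that serves every completed remove. For each value $x$, let $\tau(x)$ be the first point $t\ge\max(c(x),d(x))$ at which no $y\lhd x$ is held, or $\infty$ if there is none. For matched $x$, the point $\tau(x)$ exists and $\mathit{rm}(x)$ is active there. For unmatched $x$ with $\tau(x)<\infty$, the assigned pending remove is active at $\tau(x)$.

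We use the following observation.

> $(*)$ Let $B$ be the set of all values, or a set $\{y:y\lhd x\}$. If no member of $B$ is held at $t$, then $\tau(y)\le t$ for every $y\in B$ with $r(y)\le t$.

Indeed, $c(y)\le t$ and $d(y)\le t$, and every $z\lhd y$ belongs to $B$.

Order the values by $\tau$, breaking ties by a linear extension of $\lhd$. Call this total order $\sqsubset$. If $y\lhd x$ and $p(y)=p(x)$, then $r(y)<c(x)\le\tau(x)$. So $\tau(y)\le\tau(x)$, by $(*)$ or because $\tau(x)=\infty$, and hence $y\sqsubset x$.

Define

$$\pi(x)=\min\bigl(\{n\}\cup\{\,r(z)-1,\ \tau(z)\ :\ z\sqsupseteq x,\ p(z)=p(x)\,\}\bigr).$$

Each $z$ in this formula satisfies $\tau(z)\ge\tau(x)\ge c(x)$. It also satisfies $r(z)>c(x)$, since $z\lhd x$ is excluded. Thus the put of $x$ is active at $\pi(x)$, and $\pi(x)\le\tau(x)$. Within one priority, $\pi$ is nondecreasing along $\sqsubset$.

At each point $t$, perform three stages.

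1. Go through the values $x$ with $\tau(x)=t$ in the order $\sqsubset$. Put $x$ if $\pi(x)=t$, and then remove $x$.
2. Perform the removes returning $\mathit{empty}$ that are served for the first time at $t$.
3. Perform the remaining puts with $\pi(x)=t$, in the order $\sqsubset$.

Within each priority, values are put and removed in the order $\sqsubset$, and the values never removed come last. So FIFO order is respected.

Now consider a remove performed at $t$. Suppose the queue contains a value $y$, and either the remove returns $\mathit{empty}$ or it returns $x$ with $p(y)\prec p(x)$. Values put in stage 1 are removed at once, so $\pi(y)<t$. Hence some $z\sqsupseteq y$ of priority $p(y)$ has $r(z)\le t$ or $\tau(z)<t$. By $(*)$, $\tau(y)\le\tau(z)\le t$. Therefore $y$ is removed before stage 2. If the remove returns $x$, then also $y\sqsubset x$, so $y$ is removed before $x$. Both cases contradict the presence of $y$. The sequence is therefore legal. ∎

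### A.2 Proof of Lemma 4

**A certificate excludes linearizability.** Suppose there is a certificate, and also an assignment serving every completed remove. Call a point *$j$-clear* if no value with priority in $P_j$ is held there. The point $0$ is $m$-clear, and a $(j+1)$-clear point is $j$-clear. A remove of level $j$ can be served only at $j$-clear points.

Let $t_m$ be the last $m$-clear point of $[0,T]$. For $j=m-1,\dots,1$, let $t_j$ be the last $j$-clear point in the $j$-block of $t_{j+1}$. Put $t=t_1$. By induction on $j$, the points $t$ and $t_j$ lie in the same $(j-1)$-block. Thus

$$a_{j-1}(t)\le t_j\le t,$$

and no point in $(t_j,b_j(t)]$ is $j$-clear.

It follows that every remove urgent at $t$ is served at a point at most $t$. This excludes (R1) and (R2) at $t$.

Next, every value $y$ due at $t$ has $d(y)\le t$.

- In case (D1), let $j=\mu(p(y))$. Then $r(y)\le t_j$ and $y$ is not held at $t_j$. So $d(y)\le t_j$.
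- In case (D2), $y$ blocks $\mathit{rm}(x)$, which is served at some $t'$ with $r(y)<c(x)\le t'\le t$. So $d(y)\le t'$.

This excludes (R3). It also excludes (R4), since the assignment is injective. No condition holds at $t$, a contradiction.

**A non-linearizable execution has a certificate.** We first separate matched from unmatched blockers.

For $o=\mathit{rm}(x)$, let $s(o)$ be the maximum of $c(o)$, $c(x)$, and the indices $c(\mathit{rm}(y))$ for matched $y\lhd x$ of priority $p(x)$. Let $F(o)$ be the set of unmatched $y\lhd x$ of priority $p(x)$. For a remove returning $\mathit{empty}$, put $s(o)=c(o)$ and $F(o)=\emptyset$.

A point is *$j$-covered* if a matched value with priority in $P_j$ is held there. This does not depend on the assignment. Define

$$\begin{aligned}
L_j(t)&=\{y\text{ unmatched}: p(y)\in P_j,\ r(y)\le t\},\\
F_j(t)&=\textstyle\bigcup\{F(o):\lambda(o)=j,\ f(o)\le t\},\\
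H_j(t)&=L_j(t)\cup F_1(t)\cup\dots\cup F_j(t),\qquad H_0(t)=\emptyset.
\end{aligned}$$

A *drain* on an interval is an increasing family of sets $\Lambda(t)$ of unmatched values with $|\Lambda(t)|\le C(t)$. It *serves* $o$ at $t$ if

- $s(o)\le t\le f(o)$,
- $t$ is not $\lambda(o)$-covered, and
- $F(o)\cup L_{\lambda(o)}(t)\subseteq\Lambda(t)$.

Given a drain on $[0,n]$, list its values in order of entry, and assign the $i$-th value to the $i$-th pending remove. Then $d(y)\le t$ for every $y\in\Lambda(t)$. So a remove served by the drain is served under this assignment. By Lemma 1, no drain on $[0,n]$ serves all completed removes.

For a set $K$ of unmatched values, we define when an interval $[u,v]$ is *$(j,K)$-refuted*. For $j=0$, this means $u=v$ and $|K|>C(u)$. For $j\ge1$, it means that $[u,v]$ can be partitioned into pieces of the following kinds:

- **(a)** a single $j$-covered point;
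- **(b)** a single point $t$ with $t<s(o)$ for some remove $o$ of level $j$ with $f(o)\le v$;
- **(c)** an interval $[u',v']$ that is $\bigl(j-1,\ K\cup F_j(v)\cup L_j(u')\bigr)$-refuted.

*Claim.* Let $u\le v$, and suppose no $[u,v']$ with $u\le v'\le v$ is $(j,K)$-refuted. Then there is a drain on $[u,v]$ with

$$K\cup H_j(u)\subseteq\Lambda(u),\qquad \Lambda(v)\subseteq K\cup H_j(v),$$

that serves every remove $o$ with $\lambda(o)\le j$ and $u\le f(o)\le v$.

*Proof of the claim.* We use induction on $j$, and then on $v-u$. For $j=0$ we have $|K|\le C(u)$, and the constant family $K$ works.

Let $j\ge1$. Cut pieces of kinds (a)–(c), with respect to the right endpoint $v$, from the left of $[u,v]$ for as long as possible. Since $[u,v]$ is not refuted, this stops at a point $w\le v$ where no piece starts.

Put $K'=K\cup F_j(v)\cup L_j(w)$. No piece of kind (c) starts at $w$, so the claim for $j-1$ and $K'$ gives a drain on $[w,v]$. It satisfies

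$$K\cup H_j(w)\subseteq K'\cup H_{j-1}(w)\subseteq\Lambda(w),$$

$$\Lambda(v)\subseteq K'\cup H_{j-1}(v)\subseteq K\cup H_j(v).$$

It serves the removes of level below $j$ with $f(o)\in[w,v]$. Let $o$ have level $j$ and $f(o)\in[w,v]$. Since (a) and (b) fail at $w$, this point is not $j$-covered and $s(o)\le w$. Also $F(o)\cup L_j(w)\subseteq K'$. So $o$ is served at $w$.

If $w=u$, we are done. Otherwise, apply the claim for $j$ and $K$ to the shorter interval $[u,w-1]$. The resulting drain ends with a subset of $K\cup H_j(w-1)\subseteq\Lambda(w)$, so the two drains can be concatenated. This proves the claim.

Apply the claim to $[0,n]$ with $j=m$ and $K=\emptyset$. Its conclusion is false, so some $[0,T]$ is $(m,\emptyset)$-refuted.

Unfold this refutation into partitions. The pieces of a $j$-block are its $(j-1)$-blocks, and a piece of kind (a) or (b) is a singleton block in all finer partitions. Let every matched value be a marker. Each $t\le T$ falls into one of three cases.

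- *It is a piece of kind (a) at level $j$.* The covering value $y$ has $\mu(p(y))\le j$, so $a_{\mu(p(y))-1}(t)=t\ge r(y)$. Thus $y$ is due, and (R3) holds.
- *It is a piece of kind (b).* The remove $o$ is urgent and $s(o)>t$. If (R1) and (R2) fail, then $o=\mathit{rm}(x)$ with $c(x)\le t$, and some matched $y\lhd x$ of priority $p(x)$ has $c(\mathit{rm}(y))>t$. This $y$ is due by (D2), so (R3) holds.
- *It is $(0,K)$-refuted*, where $K=\bigcup_{j=1}^m\bigl(F_j(b_j(t))\cup L_j(a_{j-1}(t))\bigr)$. The values in $L_j(a_{j-1}(t))$ are due by (D1), because finer blocks start no earlier. If (R2) fails, the values in $F_j(b_j(t))$ are due by (D2). Then $|K|>C(t)$ gives (R4).

We have obtained a certificate. ∎

## B Proofs in Sections 4.1 and 4.2

### B.1 Proof of Theorem 5

The monitor $A_k$ rejects if more than $k$ removes are labelled $\mathsf{pend}$. Subject to this, it runs either $A_{\rm irr}$ or the following procedure.

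It guesses $l\le N_k$ removes $o_1,\dots,o_l$, identified by their labels. It guesses at most $2N_k$ *names*, which stand for the members of a set $Y$ and for the values returned by the $o_i$. It also guesses the result of each $o_i$, a name or $\mathit{empty}$. One register per name holds a guessed priority.

Each value of the monitor consists of an optional name and a subset of $\{1,\dots,l\}$. Let $Z_i$ consist of the values whose subset contains $i$. The label of each completed remove announces its result, and this is verified at the return. The monitor checks three conditions.

1. Each $o_i$ occurs exactly once and returns the guessed result. Each name is put exactly once, with the guessed priority. No remove returns a member of $Y$.
2. Every put of a value in $Z_i$ is completed, and that value blocks $o_i$. When $o_i$ returns a value $x$, this is checked at the return of the put. Either the priority is below $p(x)$, or it equals $p(x)$ and the put of $x$ has not yet been called.
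3. Let $n_i(t)$ be the number of puts of values in $Z_i$ that have returned by $t$, minus the number of removes announcing such values that have been called by $t$. This number stays in $\{0,1,2\}$ and ends at $0$.

The named puts, the $o_i$ and the pending removes have boundedly many actions. The monitor records their order. For each $i$, and each stretch of points delimited by these actions, it records whether $n_i$ is zero somewhere in the stretch.

It accepts if, for every assignment with domain contained in $Y$, there is an $i$ with the following property: at each point where $o_i$ is enabled, either $n_i>0$ or a blocker of $o_i$ in $Y$ is held. This depends only on the finite record and on comparisons between registers.

*Soundness.* Suppose this procedure accepts an execution of $\mathcal I$. That execution is a renaming of a differentiated $e\in\mathcal I$ with at most $k$ pending removes. If $e$ is irregular, it is not linearizable.

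Otherwise, regard $Y$ and the $Z_i$ as sets of values of $e$. By conditions 2 and 3 and regularity, all values in $Z_i$ are matched. If $n_i(t)>0$, one of them is held at $t$. Given any assignment, apply the acceptance condition to its restriction to $Y$. It yields an $o_i$ that is never served. By Lemma 1, $e$ is not linearizable.

*Completeness.* Take a differentiated non-linearizable execution of $\mathcal I$ with at most $k$ pending removes. If it is irregular, use $A_{\rm irr}$. Otherwise take $O=\{o_1,\dots,o_l\}$ and $Y$ from Lemma 2.

For each $i$, consider the intervals $[r(y),d(y)-1]$ of the matched blockers of $o_i$. Let $Z_i$ be an inclusion-minimal set of these blockers whose intervals have the same union. Their intervals are nonempty, and no point lies in three of them. Since $n_i(t)$ counts those containing $t$, condition 3 holds. Rename each value to its name, if any, and its set of indices. The resulting execution belongs to $\mathcal I$, and it is accepted by Lemma 2. ∎

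### B.2 Proof of Lemma 6

We begin with three facts about an arbitrary certificate.

**Selected removes.** For each $j\ge1$ and each $j$-block, consider the removes $o$ of level $j$ with both $c(o)$ and $f(o)$ in the block. If there are any, *select* the one called last. Whenever (R1) holds, it holds through a selected remove. Two selected removes of the same level are never active together.

**Counting form of (R3).** Let $Z$ be the set of values that witness (R3) at some point, and put

$$z(t)=|\{y\in Z:y\text{ is due at }t\}|-|\{y\in Z:c(\mathit{rm}(y))\le t\}|.$$

Each member of $Z$ becomes due before its remove is called, and stays due. So (R3) holds at $t$ exactly when $z(t)>0$. Moreover, for any set $Z$ of matched values, $z(t)>0$ implies (R3).

**Newer markers suffice.** Whether $y$ is due depends on $y$ only through the pair $(p(y),r(y))$. Suppose each marker urgent at $t$ is replaced by an urgent marker of the same priority whose put is called no earlier. Then either (R2) holds at $t$ afterwards, or (R2) did not hold before and every pair that was due at $t$ is still due.

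In particular, let $x$ and $x'$ be markers of the same priority with $c(x)<c(x')$. If $x'$ is returned before $x$, then $x$ can be deleted from $M$.

Now choose a run of $\mathcal I$ with a differentiated execution $e$, and a certificate for $e$, so that $|M|$ is minimal over all such choices. They exist by Lemma 4. By minimality, the markers of each priority are returned in the order in which their puts are called. Fix the selected removes and the set $Z$ as above.

**Profiles.** For a matched value $x$, follow the copy instructions backwards from the return of $\mathit{rm}(x)$. The trace ends at the call of the unique put of $x$. In each configuration in between, it identifies one variable holding $x$, which we call the *carrier* of $x$. Distinct values have distinct carriers.

The *class* of a value records its priority, and whether it is matched, belongs to $Z$, and belongs to $M$. The *profile* of a thread in a configuration records:

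- its method and its Boolean locals;
- for a put, the class of its argument;
- for a remove, whether it is pending and, if not, the class of its result (or $\mathit{empty}$) and whether it is selected;
- for each local data variable, whether it holds $\mathit{empty}$, whether it is a carrier and, if so, the class of the carried value.

We claim that no configuration has two threads with the same profile that carry a marker.

**The exchange.** Suppose there are two such threads. They are not selected removes, since they would have the same level. From this configuration on, let each perform the commands, and the return if there is one, that the other performed in the original run. Their Boolean locals agree and data are never tested, so this is a run of $\mathcal I$. Its execution $e'$ is differentiated, hence regular.

Consider a later return whose result, in the original run, comes from a local variable of one of the two threads in the exchange configuration. That variable holds $\mathit{empty}$ or, by regularity, is a carrier. In the new run the result comes from the corresponding variable of the other thread. All other results are unchanged.

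Thus the results of removes, listed by return index, are permuted by the involution $\sigma$ that swaps the values carried by corresponding variables. The profiles agree, so $\sigma$ preserves classes. It moves at least one marker.

Keep $T$, the partitions, $M$ and $Z$. In passing from $e$ to $e'$:

- all calls, and the set of matched values, are unchanged;
- each remove keeps its status as pending or completed, and the class of its result;
- each selected remove also keeps its return index;
- for each class, the multiset of indices $r(y)$ is unchanged;
- for each priority, the set of indices at which markers are returned is unchanged.

By the last item, the number of markers of priority $q$ that are urgent at $t$ is the same in $e$ and $e'$. In $e$ they are the markers of priority $q$ with the earliest put calls. So each of them has a counterpart urgent in $e'$ whose put is called no earlier.

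Hence, at each $t$, either (R2) holds in $e'$, or it failed in $e$ and all due pairs remain due. In the second case, (R1) is preserved through the selected removes. Also $z(t)$ and the number of due unmatched values do not decrease, while $C(t)$ is unchanged. So (R3) and (R4) are preserved.

We therefore have a certificate for $e'$. Since $\sigma$ moves a marker, the markers of some priority are now returned out of order. One of them can be deleted, contradicting minimality. This proves the claim.

Every marker in transit has a carrier. If there are $s$ shared data variables, at most $\ell$ local data variables per thread, and $R$ possible profiles, then the width is at most $N=s+\ell R$. The number $R$ is at most exponential in the size of $\mathcal I$. ∎

### B.3 Proof of Lemma 7

The values of $B_N$ are triples $(q,\kappa,i)$ with $q\in\mathbb P$, $\kappa\in\{\mathsf U,\mathsf Z,\mathsf O\}$ and $0\le i\le N$. The *kind* $\kappa$ stands for an unmatched value, a member of $Z$, or any other value. If $i\ne0$, the value is a marker with *name* $(q,i)$. The label of a completed remove announces its result and whether it is selected.

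**Finite control.** The monitor guesses $T$ and the block boundaries as it reads. It checks that:

- each put of $(q,\kappa,i)$ has priority $q$, and announced results are correct;
- no remove returns a value of kind $\mathsf U$, and no put of kind $\mathsf Z$ is pending;
- for each name, calls of puts and returns of removes with that name alternate, starting with a call and ending with a return;
- selected removes of the same level do not overlap.

Suppose the input is a renaming of a regular execution. By induction on $h$, the $h$-th remove returning a given name returns the $h$-th value put with that name. So all markers are matched, and the control can connect the put of each marker with the return of its remove. It can likewise connect the call and return of each selected remove.

The control can therefore verify three kinds of *claims* at a point $t\le T$:

- that (R1) holds through a selected remove;
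- that (R2) holds;
- that the marker in transit with a given name is urgent.

Each claim promises a return, or a call followed by the corresponding return, for a given name or level. The deadline is the action just after the current block of the relevant level. Two flags for each name and each level, one awaiting a call and one awaiting a return, record all outstanding promises.

**Counters.** For $\kappa\in\{\mathsf U,\mathsf Z\}$ there are counters $\mathit{new}[\kappa,q]$, $\mathit{batch}[\kappa,q,i]$ and $\mathit{due}[\kappa]$. The zero-tested counter is $\mathit{credit}$. The rules are as follows.

1. The return of a put of $(q,\kappa,i)$ with $\kappa\ne\mathsf O$ increments $\mathit{new}[\kappa,q]$. The call of a pending remove increments $\mathit{credit}$. The call of a remove announcing kind $\mathsf Z$ decrements $\mathit{due}[\mathsf Z]$.
2. At the first point of a $(\mu(q)-1)$-block, tokens may move from $\mathit{new}[\kappa,q]$ to $\mathit{due}[\kappa]$.
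3. At the point $c(x)$, for a marker $x$ named $(q,i)$, tokens may move from $\mathit{new}[\kappa,q]$ to $\mathit{batch}[\kappa,q,i]$.
4. At a point where the marker named $(q,i)$ is in transit and is claimed urgent, tokens may move from $\mathit{batch}[\kappa,q,i]$ to $\mathit{due}[\kappa]$.
5. At any time, $\mathit{due}[\mathsf U]$ and $\mathit{credit}$ may be decremented together.
6. At each $t\le T$, after these moves, the monitor must do one of four things: claim (R1), claim (R2), check $\mathit{due}[\mathsf Z]\ge1$, or check both $\mathit{credit}=0$ and $\mathit{due}[\mathsf U]\ge1$.

The monitor accepts if all checks succeed, all promises are kept, and all counters of kind $\mathsf Z$ end at zero.

**Proof of part 2.** The final condition shows that there are as many puts of kind $\mathsf Z$ as removes returning this kind. By regularity, all values of kind $\mathsf Z$ are matched. Values of kind $\mathsf U$ are unmatched.

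Associate each token with the value $y$ whose put created it. If rule 2 moves the token, then $y$ satisfies (D1). Suppose rule 4 moves it through a marker $x$. It entered the batch at $c(x')$, where $x'$ is $x$ or an earlier marker with the same name. So $r(y)<c(x')\le c(x)$, and $y$ satisfies (D2).

Thus the number of tokens that have entered $\mathit{due}[\kappa]$ by $t$ is at most the number of values of kind $\kappa$ due at $t$. Take $Z$ to be the set of values of kind $\mathsf Z$. Then $\mathit{due}[\mathsf Z]\le z(t)$, so the third option of rule 6 implies (R3).

Likewise, $\mathit{due}[\mathsf U]-\mathit{credit}$ is at most the number of due unmatched values minus $C(t)$. So the fourth option implies (R4). The guesses form a certificate.

**Proof of part 1.** Take the selected removes and the set $Z$ of Appendix B.2. Give kind $\mathsf U$ to unmatched values, kind $\mathsf Z$ to members of $Z$, and kind $\mathsf O$ to the rest. At most $N$ transit intervals of markers contain any point. Greedy colouring therefore numbers the markers from $1$ to $N$ so that equal numbers have disjoint transit intervals. This defines the renaming.

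For a value $y$ of kind $\mathsf U$ or $\mathsf Z$ that is ever due, let $t$ be the first point at which it is due.

- If (D1) holds at $t$, then $t$ is the first point of its $(\mu(p(y))-1)$-block. Move the token by rule 2.
- Otherwise (D2) holds through a marker $x$. It also holds at the point $f(\mathit{rm}(x))\le T$, so $c(x)\le t\le f(\mathit{rm}(x))$. Move the token by rule 3 at $c(x)$ and by rule 4 at $t$.

Apply rule 5 whenever possible. Each token of kind $\mathsf Z$ reaches $\mathit{due}[\mathsf Z]$ before the corresponding remove is called. So rule 1 never blocks, and the counters of kind $\mathsf Z$ end at zero. The two inequalities in the proof of part 2 are now equalities. Hence rule 6 succeeds at every $t\le T$. ∎

## C Lower Bounds in Section 4.3

Call a run *tight* if every call is immediately followed by the first step of its thread, and every final step is immediately followed by the return.

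Any run can be made tight. Delete the threads that take no step, delay the other calls, and advance or add the returns of finished threads. A linearization of the resulting execution is also one of the original. So it suffices to examine tight runs with differentiated executions.

In Sections C.2 and C.3, a shared program counter enforces the described order of steps, and no other step is enabled.

### C.1 PSPACE-hardness

Reachability for Boolean programs is PSPACE-hard. Given such a program, let each put simulate it in local variables. If the target is reached, the put returns without storing its value. Every remove returns $\mathit{empty}$.

If the target is unreachable, no put completes, and all executions are linearizable. Otherwise one put followed by one remove is a violation, using a single thread. ∎

### C.2 Ackermann-hardness, and Unboundedly Many Priorities

Take a VASS whose transitions increment or decrement one counter by one. The question is whether it can go from its initial state to its final state, with all counters zero at both ends. General VASS reachability reduces to this form. The implementation keeps the VASS state in shared variables and works as follows.

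- An increment of counter $i$ is the first step of a remove, which then waits as a *token* of $i$.
- A decrement of counter $i$ is the final step of a token of $i$, which returns $\mathit{empty}$.
- In the final state, one put may end the simulation and return without storing its value. After that, one new remove returns $\mathit{empty}$.

A tight execution without this last remove is linearizable, since all completed removes precede the put. With the last remove, it is linearizable exactly when a pending remove can take the value, that is, when some token remains.

So the implementation is not linearizable exactly when the VASS instance is positive. This proves the lower bound in Theorem 9(1), using one priority.

For Theorem 9(3), start from a two-counter machine with increments, decrements and zero tests. It is undecidable whether it reaches its final state with both counters zero [15]. Use the same implementation, with two shared priority variables $v_1$ and $v_2$. They are initialized by puts that then block forever.

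A token of $i$ copies $v_i$ when it is created, and may be consumed only while its copy equals $v_i$. A zero test of counter $i$ is performed by a put whose priority is strictly above $v_i$. It overwrites $v_i$ and blocks forever.

Since $v_i$ only increases, a wrong zero test leaves a token that can never be consumed. Pending puts may be discarded. So a violation again occurs exactly when the last remove returns and no token remains. This requires a faithful run ending with zero counters. Conversely, $\mathbb Q$ and $\mathbb G$ contain arbitrarily long chains, so every faithful run can be simulated. ∎

### C.3 Undecidability for Orders That Are Not Interval Orders

Choose $p_1\prec q_1$ and $p_2\prec q_2$ with $p_1\not\prec q_2$ and $p_2\not\prec q_1$. By transitivity, these four priorities are distinct and have no other comparabilities. We again simulate a two-counter machine, using the following actions for $i\in\{1,2\}$.

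- $\mathsf{lose}_i$: a put of priority $p_i$ returns without storing its value.
- $\mathsf{credit}$: a remove takes one step and blocks forever.
- $\mathsf{close}_i$: a waiting *spare* put of priority $p_i$ writes its value to a shared variable $g_i$ and returns.
- $\mathsf{open}_i$: a new remove returns the content of $g_i$.

The implementation runs in five phases.

1. Any number of puts of priorities $p_1$ and $p_2$ take a step and wait as spares.
2. Two puts of priorities $q_1$ and $q_2$ store their values $x_1$ and $x_2$ and return. Then $\mathsf{lose}_1$, $\mathsf{lose}_2$ and $\mathsf{credit}$ occur.
3. Two removes $o_1$ and $o_2$ take a step and wait. Then $\mathsf{close}_1$ and $\mathsf{close}_2$ occur.
4. The machine is simulated.
   - To increment counter $i$, a put of priority $p_1$ becomes a token of $i$. Then $\mathsf{credit}$ and $\mathsf{lose}_{3-i}$ occur.
   - To decrement counter $i$, a token of $i$ takes a step and blocks forever. Then $\mathsf{lose}_i$ occurs.
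   - A zero test of counter $i$ is $\mathsf{open}_i$ followed by $\mathsf{close}_i$. The program does not check the counter.
5. In the final state, $\mathsf{open}_1$ and $\mathsf{open}_2$ occur. Then $o_1$ and $o_2$ return $x_1$ and $x_2$.

The tokens keep the simulated counter values $n_1,n_2$ nonnegative. Their puts never return, so their values are never held.

Every tight differentiated execution of this program is regular. The removes in $\mathsf{open}_i$ have no blockers, because the spares are called before any put returns. So by Lemma 1 only $o_1$ and $o_2$ matter. The blockers of $o_i$ are the values of priority $p_i$.

Either one of these removes can be served in phase 3, by assigning the value of the corresponding $\mathsf{lose}_i$ in phase 2 to the first pending remove. Hence the execution is linearizable unless both complete.

Suppose both complete. Then every value stored by a $\mathsf{close}_i$ is matched. Call a point *$i$-open* if $o_i$ is active there and no matched value of priority $p_i$ is held. The remove $o_i$ can be served only at $i$-open points. Such points occur in phase 3, in each zero test of counter $i$, and in phase 5, and nowhere else.

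Let $A_i(t)\ge1$ count the actions $\mathsf{lose}_i$ completed by an $i$-open point $t$. Inspecting phases 2 and 4 gives

$$C(t)-A_i(t)=n_i.$$

*Suppose $n_i=0$ at every $i$-open point, for both $i$.* If $o_1$ and $o_2$ were served at $t_1$ and $t_2$, then by symmetry we could assume $t_1\le t_2$. By $t_2$, the assignment must release $A_2(t_2)=C(t_2)$ unmatched values of priority $p_2$, and at least one of priority $p_1$. There are too few pending removes, so the execution is not linearizable.

*Suppose $n_i\ge1$ at some $i$-open point $t$.* Use the first pending remove to serve $o_{3-i}$ in phase 3. The $A_i(t)\le C(t)-1$ lost values of priority $p_i$ can be assigned to the other pending removes called by $t$. Then $o_i$ is served at $t$, and the execution is linearizable.

A violation therefore corresponds exactly to a simulation that reaches the final state, makes only correct zero tests, and ends with both counters zero. Every such run of the machine can be simulated by creating enough spares. This proves Theorem 9(2). ∎
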